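# The Exact Worst-Case Coverage of REML-Based Confidence Intervals in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Zhang and Zhang (2009) fit partially linear models by double-penalized least squares, choose the smoothing parameter by restricted maximum likelihood (REML), and give frequentist and Bayesian intervals for the selected coefficients. We determine the smallest limiting coverage of both intervals over the nonparametric component $f$. We treat the oracle solution at the global REML maximizer, with a regular fixed design and a fixed number of centered normal covariates independent of the errors.

Suppose the errors are independent $N(0,\sigma^2)$ and $\|f''\|_2\le\sigma L_n$. The smallest frequentist coverage tends to the nominal level if $L_n\ll n^2$, and to zero if $L_n\gg n^2$. The smallest Bayesian coverage tends to the nominal level if $L_n\ll n^{5/2}$, and to a smaller positive constant if $L_n\gg n^{5/2}$. We identify this constant exactly and show that it is also the worst case over arbitrary nondegenerate errors. For one active covariate, equally spaced points and nominal level 95%, it lies between 0.82 and 0.91. Its infimum over designs is zero.

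**Key words and phrases:** Least favorable sequence; Markov–Krein transform; Restricted maximum likelihood; Smoothing splines; Uniform coverage

## 1. Introduction

The partially linear model $Y=\mathbf x^T\boldsymbol\beta+f(t)+\varepsilon$ is used for inference on $\boldsymbol\beta$ when little is known about $f$. Heckman (1986) proved that the partial spline estimator is asymptotically normal when the covariates are unrelated to $t$, and Rice (1986) showed that bias can dominate otherwise. In Heckman's setting, Ni, Zhang and Zhang (2009), henceforth NZZ, added the SCAD penalty of Fan and Li (2001) and obtained an oracle property. Their theory concerns a fixed $f$ and a deterministic smoothing parameter. Their implementation estimates that parameter by REML and offers two standard errors, which nearly coincide for the linear coefficients in their simulations. Since the procedure is never told how smooth $f$ is, one may ask over how large a class of functions its intervals remain valid.

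Several lines of work bear on this question. Bickel and Kleijn (2012) justify Bayesian intervals for $\boldsymbol\beta$ at a fixed smooth $f$. Kramlinger, Schneider and Krivobokova (2022) and Ekvall and Bottai (2025) obtain uniformly valid inference within correctly specified mixed models. Szabó, van der Vaart and van Zanten (2015) show that empirical Bayes credible sets for an entire function can have vanishing coverage. Leeb and Pötscher (2008) show that the oracle property is not uniform in $\boldsymbol\beta$; we hold $\boldsymbol\beta$ fixed.

The closest work concerns misspecified mixed models with a randomized covariate. The approximate validity of model-based standard errors in field trials was studied empirically by Besag and Kempton (1986) and Zimmerman and Harville (1991). Wang et al. (2021) prove validity for a random-intercept model under equal randomization, assuming that the limiting likelihood equations have a unique interior solution. Spline likelihoods can be multimodal, however (Welham and Thompson, 2009), and a statement uniform in $f$ cannot assume uniqueness. We know of no earlier determination of the worst-case coverage.

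In this work we find that worst case, for the oracle solution and normal covariates, together with the Sobolev radius at which each interval starts to fail. We construct functions $f$ for which the leading part of the restricted likelihood has any prescribed finite set of interior global maximizers. REML then chooses among them the smoothing parameter with the largest studentized estimation error. A matching bound shows that no other $f$ or error distribution does more damage to the Bayesian interval.

Section 2 defines the intervals and states the coverage theorems. Section 3 describes the least favorable construction, Section 4 evaluates the worst-case constant, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. REML-Based Intervals and Their Asymptotics

### 2.1. Frequentist and Bayesian Intervals

Consider
$$\mathbf Y=\mathbf X\boldsymbol\beta_0+\mathbf u,\qquad \mathbf u=\mathbf f+\boldsymbol\varepsilon,\qquad \mathbf f=(f(t_1),\dots,f(t_n))^T,$$
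where $J^2(f)=\int_0^1(f'')^2<\infty$. Two conditions are assumed throughout.

**(C1)** $\int_0^{t_i}\rho=i/n$ for a fixed continuous, strictly positive density $\rho$ on $[0,1]$. We write $\rho_-$ and $\rho_+$ for its minimum and maximum.

**(C2)** The rows of $\mathbf X$ are independent $N_d(\mathbf 0,\mathbf R)$ vectors, independent of $\boldsymbol\varepsilon$. The dimension $d$, the positive definite matrix $\mathbf R$ and $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T$ are fixed, and the $q\ge1$ entries of $\boldsymbol\beta_{10}$ are nonzero.

Condition (C1) is the design condition of NZZ, and (C2) holds in their simulations. Let $\mathbf X_1$ consist of the first $q$ columns of $\mathbf X$, and let $\mathbf R_{11}$ be the corresponding block of $\mathbf R$.

Let $\mathbf K$ be the cubic spline penalty matrix (Green and Silverman, 1994). It satisfies $\mathbf f^T\mathbf K\mathbf f\le J^2(f)$, with equality for the natural interpolating spline. With $\mathbf A(\lambda_1)=(\mathbf I+n\lambda_1\mathbf K)^{-1}$, the criterion of NZZ is
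$$Q(\boldsymbol\beta)=\tfrac12(\mathbf Y-\mathbf X\boldsymbol\beta)^T\{\mathbf I-\mathbf A(\lambda_1)\}(\mathbf Y-\mathbf X\boldsymbol\beta)+n\sum_{j=1}^dp_{\lambda_2}(|\beta_j|).$$
The SCAD penalty $p_{\lambda_2}(x)$ equals $\lambda_2x$ for $x\le\lambda_2$ and is constant for $x\ge a\lambda_2$, where $a>2$ is fixed.

Put $N=n-2$ and $\bar{\mathbf K}=\mathbf K/(48\rho_+^3n^3)$. Its nonzero eigenvalues $\kappa_1\le\dots\le\kappa_N$ lie in $(0,1]$ by Lemma 1 below. Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ be corresponding orthonormal eigenvectors, and define
$$z_i=\kappa_i^{-1}-1,\qquad w_s(z)=\frac1{1+sz},\qquad \mathbf W_s=\sum_{i=1}^Nw_s(z_i)\boldsymbol\phi_i\boldsymbol\phi_i^T,\qquad 0\le s\le1 .$$
Then $\mathbf I-\mathbf A(\lambda_1)=(1-s)\mathbf W_s$ for $s=(1+48\rho_+^3n^4\lambda_1)^{-1}$. Thus $s=0$ corresponds to a straight line and $s=1$ to interpolation.

In the mixed model of NZZ, the variables $\boldsymbol\phi_i^T\mathbf u$ are independent $N\{0,v(1+sz_i)\}$, with error variance $(1-s)v$. For the model containing $\mathbf X_1$, profiling out $v$ shows that REML minimizes
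$$\Lambda(s)=(N-q)\log \mathrm{RSS}(s)-N\log D_N(s)+\log\det\mathbf B(s),\tag{2.1}$$
where
$$\mathrm{RSS}(s)=\min_{\mathbf b}(\mathbf Y-\mathbf X_1\mathbf b)^T\mathbf W_s(\mathbf Y-\mathbf X_1\mathbf b),\quad D_N(s)=\prod_iw_s(z_i)^{1/N},\quad \mathbf B(s)=\frac{\mathbf X_1^T\mathbf W_s\mathbf X_1}{N}.$$

Call $\mathbf u$ *nondegenerate* if $\mathbf W_0\mathbf u\ne\mathbf 0$ almost surely, that is, if it is not exactly linear in $t$. For such $\mathbf u$ and $N>q$, the function $\Lambda$ is almost surely continuous on $[0,1]$. Let $\hat s$ be its smallest global minimizer, let $\hat{\boldsymbol\beta}_1$ attain $\mathrm{RSS}(\hat s)$, and put $\hat v=\mathrm{RSS}(\hat s)/(N-q)$. With $\mathbf W=\mathbf W_{\hat s}$, define
$$\hat{\boldsymbol\Sigma}_B=\hat v(\mathbf X_1^T\mathbf W\mathbf X_1)^{-1},\qquad \hat{\boldsymbol\Sigma}_F=(1-\hat s)\hat v(\mathbf X_1^T\mathbf W\mathbf X_1)^{-1}\mathbf X_1^T\mathbf W^2\mathbf X_1(\mathbf X_1^T\mathbf W\mathbf X_1)^{-1}.$$
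These are the Bayesian and frequentist formulas (4.3) and (4.1) of NZZ when the true model is selected and the retained coefficients exceed $a\lambda_2$ in absolute value.

Fix $j\le q$ and $c>0$. We study the intervals
$$I_B=\hat\beta_j\pm c\,\hat\Sigma_{B,jj}^{1/2},\qquad I_F=\hat\beta_j\pm c\,\hat\Sigma_{F,jj}^{1/2},$$
whose nominal level is $2\Phi(c)-1$. The following result connects them with the double-penalized estimator.

**Proposition 1.** *Suppose $\mathbf u$ is nondegenerate, $\mathbf u^T\bar{\mathbf K}\mathbf u=O_p(n)$, $\lambda_2\to0$ and $n^{1/2}\lambda_2\to\infty$. With probability tending to one, $(\hat{\boldsymbol\beta}_1^T,\mathbf 0^T)^T$ is a local minimizer of $Q$ at the REML value of $\lambda_1$, and its nonzero entries exceed $a\lambda_2$ in absolute value.*

The order condition on $\mathbf u$ holds if $J(f)=O(n^2)$ and the errors have bounded second moments. Multiplying $\mathbf u$ by a positive constant changes neither coverage probability, so every example below can be rescaled to satisfy it.

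### 2.2. The Limiting Process

Let $U$ have density $\rho$ and let $\omega$ be independent and uniform on $[0,\pi]$. Denote by $\mu$ the distribution of $\kappa^{-1}-1$, where
$$\kappa=\Big\{\frac{\rho(U)}{\rho_+}\Big\}^3\frac{(1-\cos\omega)^2}{4(2+\cos\omega)}.\tag{2.2}$$
It has no atoms and its support is $[0,\infty)$. Define
$$\alpha(s)=\int w_s\,d\mu,\qquad D(s)=\exp\int\log w_s\,d\mu,\qquad\Psi(s)=sD(s).$$
Then $\Psi'=\alpha D$ and $\alpha(0)=D(0)=1$. Jensen's inequality gives $\alpha>D$ on $(0,1]$.

**Lemma 1.** *All $\kappa_i$ lie in $(0,1]$, and the empirical distribution $\mu_N$ of the $z_i$ converges weakly to $\mu$. Moreover, $\alpha_N(s)=\int w_s\,d\mu_N\to\alpha(s)$ and $D_N(s)\to D(s)$ uniformly on $[0,1]$. Both limits are continuous and positive.*

**Lemma 2.** *There is a probability measure $\nu$ on $[0,\infty)$, without atoms, such that $D(s)=\int w_s\,d\nu$ for all $s\in[0,1]$.*

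Lemma 2 is the Markov–Krein identity (Cifarelli and Regazzini, 1990; Kerov, 1998); we include a short proof. Since
$$w_sw_{s'}=\frac{sw_s-s'w_{s'}}{s-s'},\tag{2.3}$$
it shows that
$$\Gamma(s,s')=\frac{\Psi(s)-\Psi(s')}{s-s'}=\int w_sw_{s'}\,d\nu,\qquad\Gamma(s,s)=\alpha(s)D(s),$$
is a continuous covariance function. Its increments have variance at most $|D(s)-D(s')|$, so the associated Gaussian process has a continuous version.

Let $\mathbf Z=(Z_1,\dots,Z_q)^T$ consist of independent copies of this centered process, each standardized to unit variance. Let $\Theta$ be the first coordinate of an independent uniform unit vector in $\mathbb R^q$. Define
$$Z^*=\max_{0\le s\le1}\|\mathbf Z(s)\|,\qquad\gamma_q(c)=P(|\Theta|Z^*\le c).$$
In particular, $\gamma_1(c)=P(\max_s|Z_1(s)|\le c)$.

### 2.3. Asymptotic Theory: Normal Errors

**Theorem 1.** *Assume (C1) and (C2), and let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. Let $L_n\in[0,\infty]$. As $n\to\infty$:*

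*a. For the frequentist interval,*
$$\inf_{J(f)\le\sigma L_n}P(\beta_{0j}\in I_F)\to\begin{cases}2\Phi(c)-1,&L_n/n^2\to0,\\0,&L_n/n^2\to\infty.\end{cases}$$

*b. For the Bayesian interval,*
$$\inf_{J(f)\le\sigma L_n}P(\beta_{0j}\in I_B)\to\begin{cases}2\Phi(c)-1,&L_n/n^{5/2}\to0,\\\gamma_q(c),&L_n/n^{5/2}\to\infty.\end{cases}$$

The two thresholds have different causes. At radius $n^2$, the local oscillation of $f$ becomes comparable to the noise, and REML can mistake one for the other. The Bayesian interval tolerates this. It fails only when the noise is too weak to break ties between modes of the restricted likelihood, which happens at radius $n^{5/2}$.

### 2.4. Asymptotic Theory: General Errors

NZZ require only uncorrelated errors with mean zero, a common variance and uniformly bounded third absolute moments. Within that class, the worst case can be approached with $f=0$.

**Theorem 2.** *Assume (C1) and (C2).*

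*a. The infimum of $P(\beta_{0j}\in I_B)$ over all nondegenerate distributions of $\mathbf u$ converges to $\gamma_q(c)$. Along any sequence of such distributions,*
$$n\hat\Sigma_{B,jj}\le\{1+o_p(1)\}(\mathbf R_{11}^{-1})_{jj}\min_{s}\frac{\mathbf u^T\mathbf W_s\mathbf u}{nD(s)}.\tag{2.4}$$

*b. Let $f=0$ and $\delta>0$. There are errors with mean zero, covariance $\mathbf I$ and fourth moments bounded uniformly in $i$ and $n$ for which $\limsup P(\beta_{0j}\in I_B)\le\gamma_q(c)+\delta$. There are also such errors for which $\limsup P(\beta_{0j}\in I_F)\le\delta$.*

Taking $s=0$ in (2.4) shows that the guarantee does not come from long intervals. Asymptotically, $I_B$ is never longer than the least squares interval that treats $f$ as linear.

## 3. Least Favorable Nuisance Vectors

### 3.1. Expansion of the Restricted Likelihood

A linear change of variables makes $\mathbf R_{11}=\mathbf I$ and turns the coefficient of interest into a multiple of $\mathbf e^T\boldsymbol\beta_{10}$ for a fixed unit vector $\mathbf e$. We work in these coordinates from now on. Let $T=(\hat\beta_j-\beta_{0j})/\hat\Sigma_{B,jj}^{1/2}$ be the original studentized error.

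Consider a deterministic nondegenerate sequence $\mathbf u=\mathbf u_n$. Put $H(s)=\mathbf u^T\mathbf W_s\mathbf u$, and scale $\mathbf u$ so that
$$\min_sH(s)/D_N(s)=1.\tag{3.1}$$
For any $\eta_N\to0$ with $N\eta_N\to\infty$, define
$$\mathcal S_N=\{s:H(s)\le e^{\eta_N}D_N(s)\},\qquad\mathcal E_N=\{s:H(s)\le2\}.$$
For large $N$ we have $\mathcal S_N\subset\mathcal E_N$, and $H=D+o(1)$ uniformly on $\mathcal S_N$. Finally, let
$$\mathbf S(s)=\mathbf X_1^T\mathbf W_s\mathbf u,\qquad\boldsymbol\zeta(s)=\frac{\mathbf S(s)}{\{\alpha(s)H(s)\}^{1/2}},\qquad\tilde D_N=(D_N^N\alpha^{-q})^{1/(N-q)}.$$

**Lemma 3.** *For every such sequence:*

*a. There are $\Xi_N=O_p(1)$ such that $\|\mathbf S(s)\|\le\Xi_N$ and $\|\mathbf S(s)-\mathbf S(s')\|\le\Xi_N|H(s)-H(s')|^{1/8}$ for all $s,s'\in\mathcal E_N$.*

*b. $\mathbf B(s)\to\alpha(s)\mathbf I$ in probability, uniformly on $[0,1]$. Uniformly on $\mathcal E_N$,*
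$$\Lambda(s)=(N-q)\log\{H(s)/\tilde D_N(s)\}-\|\boldsymbol\zeta(s)\|^2+o_p(1).\tag{3.2}$$

*c. $P(\hat s\in\mathcal S_N)\to1$ and $T=\mathbf e^T\boldsymbol\zeta(\hat s)+o_p(1)$. The variable $\mathbf e^T\boldsymbol\zeta(\hat s)$ is distributed as $\Theta\|\boldsymbol\zeta(\hat s)\|$, with $\Theta$ independent of the data.*

*d. If $s_N\to s$ and $H(s_N)\to D(s)$, then $\limsup\|\mathbf W_{s_N}\mathbf u\|^2\le\Gamma(s,s)$, with convergence to $\Gamma(s,s)$ when $s<1$. If also $s'_N\to s'\ne s$ and $H(s_N')\to D(s')$, then $\mathbf u^T\mathbf W_{s_N}\mathbf W_{s'_N}\mathbf u\to\Gamma(s,s')$.*

*e. If $\mathcal S_N$ shrinks to a point $s<1$, then $\hat s\to s$ in probability and $T\to N(0,1)$ in distribution.*

Part (d) explains why a single process governs the worst case. At interior points where the likelihood is nearly maximal, the limiting covariance of $\mathbf S$ does not depend on $\mathbf u$.

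### 3.2. Prescribing the Modes

Lemma 2 suggests spreading the energy of $\mathbf u$ over the spectrum according to $\nu$, which makes $H/D$ constant in the limit. This is not accurate enough, because (3.2) multiplies the approximation error by $N$. We therefore produce exact ties at finitely many points.

**Lemma 4.** *Let $s_1,\dots,s_m\in(0,1)$ be distinct. There are $c_0>0$ and uniformly bounded numbers $b_{ni}\ge0$ such that, for all large $n$, the function $H_n^\circ(s)=N^{-1}\sum_ib_{ni}w_s(z_i)$ satisfies*
$$H_n^\circ(s_k)=\tilde D_N(s_k)\quad(k\le m),\qquad H_n^\circ(s)\ge\tilde D_N(s)+c_0\min_k(s-s_k)^2\quad(0\le s\le1).$$

For any choice of signs, the vector
$$\mathbf u^\circ=\sum_i\pm(b_{ni}/N)^{1/2}\boldsymbol\phi_i\tag{3.3}$$
has $\mathbf u^{\circ T}\mathbf W_s\mathbf u^\circ=H_n^\circ(s)$. The first term of (3.2) is then minimized at every $s_k$, and the second term decides among them.

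## 4. The Size of the Coverage Loss

**Theorem 3.** *Let $c>0$ and $q\ge1$.*

*a. For every design density in (C1), $0<\gamma_1(c)\le\gamma_q(c)<2\Phi(c)-1$.*

*b. For equally spaced points, $0.82<\gamma_1(1.96)<0.91$, and*
$$\gamma_1(c)\ge2\Phi(c)-1-\frac{2.72}{\pi}e^{-c^2/2}.\tag{4.1}$$

*c. The infimum of $\gamma_q(c)$ over the design densities in (C1) is zero.*

By (4.1), replacing $1.96$ by $2.51$ gives $I_B$ limiting coverage of at least 95%, uniformly over nondegenerate $\mathbf u$, on an equally spaced design. By part (c), no single critical value does this for all designs.

## 5. Discussion

Under (C1) and (C2), the two intervals of NZZ are asymptotically equivalent for a fixed $f$ and independent normal errors, but their uniform behavior differs. The frequentist interval can lose all its coverage. The Bayesian interval stays valid on Sobolev balls larger by a factor of $n^{1/2}$, and its limiting coverage never falls below $\gamma_q(c)$. Neither exponent in Theorem 1, nor this constant, can be improved.

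These limits belong to the REML-based intervals and not to the estimation problem. By rotational invariance of $\mathbf X_1$, the least squares $t$ interval that treats $f$ as linear is exact for every nondegenerate $\mathbf u$, although it can be much longer.

The least favorable vectors oscillate at the scale of the design spacing and lead to $\hat\lambda_1\asymp n^{-4}$. This is the boundary of the range $n\lambda_1^{1/4}\to\infty$ considered by NZZ. We have not treated radii of exact order $n^2$ or $n^{5/2}$, nonnormal covariates, covariates related to $t$, or intervals for $f$.

## Appendix: Proofs

Since $\mathbf u$ is independent of $\mathbf X$, we may condition on it. A limiting probability bound proved for every deterministic sequence holds uniformly in $\mathbf u$. If it is proved for every sequence along which some quantity $r_n(\mathbf u)$ tends to zero, it holds for random $\mathbf u$ whenever $r_n(\mathbf u)=o_p(1)$. We use these facts without further comment.

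### Proof of Lemma 1

Put $h_i=n(t_{i+1}-t_i)\in[1/\rho_+,1/\rho_-]$. By Green and Silverman (1994, Section 2.1), $\mathbf K=n^3\boldsymbol\Delta^T\mathbf M^{-1}\boldsymbol\Delta$, where
$$(\boldsymbol\Delta\mathbf v)_i=\frac{v_{i+2}-v_{i+1}}{h_{i+1}}-\frac{v_{i+1}-v_i}{h_i},$$
and $\mathbf M$ is symmetric tridiagonal with $M_{ii}=(h_i+h_{i+1})/3$ and $M_{i,i+1}=h_{i+1}/6$. Gershgorin's theorem places the spectrum of $\mathbf M$ in $[1/(3\rho_+),1/\rho_-]$. Also $\boldsymbol\Delta$ has rank $N$ and $\|\boldsymbol\Delta\|\le4\rho_+$. Hence $0<\kappa_i\le1$.

Fix a polynomial $p$ and an integer $k\ge1$. Except for boundedly many $i$, the $i$th diagonal entry of $\{p(\mathbf M)\boldsymbol\Delta\boldsymbol\Delta^T\}^k$ is a fixed continuous function of boundedly many neighboring spacings. These spacings equal $1/\rho(t_i)+o(1)$ uniformly. For constant spacing $h$, the matrices $\mathbf M$ and $\boldsymbol\Delta\boldsymbol\Delta^T$ are Toeplitz with symbols $h(2+\cos\omega)/3$ and $4(1-\cos\omega)^2/h^2$. Therefore
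$$\frac1N\operatorname{tr}\{p(\mathbf M)\boldsymbol\Delta\boldsymbol\Delta^T\}^k\to E\Big[\Big\{p\Big(\frac{2+\cos\omega}{3\rho(U)}\Big)\,4\rho(U)^2(1-\cos\omega)^2\Big\}^k\Big].$$
Letting $p$ approximate $1/x$ uniformly on $[1/(3\rho_+),1/\rho_-]$ gives $N^{-1}\sum_i\kappa_i^k\to E\kappa^k$. Since $\kappa>0$ almost surely, $\mu_N\to\mu$ weakly.

The matrix $\boldsymbol\Delta$ is a product of two first-difference matrices with $\operatorname{diag}(h_i^{-1})$ between them. The first-difference operator on $\mathbb R^l$ has singular values $2\sin(\pi k/2l)\ge2k/l$ for $0\le k<l$. Thus $\|\boldsymbol\Delta\mathbf v\|\ge\rho_-(2k/n)^2\|\mathbf v\|$ on a subspace of codimension at most $2k$. The minimax principle, with $k=\lceil i/2\rceil$, gives $\kappa_i\ge C^{-1}(i/n)^4$ for a constant $C$. Consequently
$$\sup_N\int z^{1/8}d\mu_N<\infty,\qquad\int z^{1/8}d\mu<\infty .$$
So $\log(1+sz)$ is uniformly integrable, and $\alpha_N\to\alpha$ and $D_N\to D$ pointwise. The limits are positive, and continuous by dominated convergence. Monotonicity in $s$ makes the convergence uniform. ∎

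### Proof of Lemma 2

We use the stick-breaking construction of Sethuraman (1994). Take independent variables $G_l\sim\mu$ and $V_l$ uniform on $[0,1]$, and put
$$G=\sum_{l\ge1}G_lV_l\prod_{k<l}(1-V_k).$$
Then $EG^{1/8}\le EG_1^{1/8}\sum_l(8/9)^l<\infty$. Let $\nu$ be the law of $G$. We have $G=V_1G_1+(1-V_1)G'$, with $G'\sim\nu$ independent of $(V_1,G_1)$. Since $G_1\ne G'$ almost surely, $\nu$ has no atoms.

Let $D^*(s)=Ew_s(G)$. Integrating over $V_1$ gives, for $s>0$,
$$(sD^*)'=E(1+sG)^{-2}=E\{w_s(G_1)w_s(G')\}=\alpha D^*.$$
The function $D$ satisfies the same equation. Hence $D^*/D$ is constant, and letting $s\to0$ shows that the constant is one. ∎

### Proof of Lemma 3

(a) We use the ordering of the smoothers, as in Kneip (1994). The numbers $w_s(z_i)-w_{s'}(z_i)$ have a common sign and modulus at most one, so
$$\|(\mathbf W_s-\mathbf W_{s'})\mathbf u\|^2\le|H(s)-H(s')|.$$
Thus $\mathbf S$ can be indexed by the value of $H$, which on $\mathcal E_N$ ranges over a subinterval of $[0,2]$. By normality, $E\|\mathbf S(s)-\mathbf S(s')\|^4\le3q^2|H(s)-H(s')|^2$. The Kolmogorov–Chentsov theorem then bounds the expected Hölder constant of order $1/8$ by a constant depending only on $q$. Finally, $E\|\mathbf S(1)\|^2\le qH(1)\le q$.

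(b) The matrix $\mathbf B(s)$ has mean $\alpha_N(s)\mathbf I$, and its entries have variance $O(1/N)$. Its quadratic forms are monotone in $s$, so it converges uniformly to $\alpha\mathbf I$. We also have
$$\mathrm{RSS}=H-\mathbf S^T\mathbf B^{-1}\mathbf S/N,\tag{A1}$$
and $H\ge D_N(1)$, which is bounded away from zero. Expanding the logarithm in (2.1) and using (a) gives (3.2).

(c) By (a) and (b), $\Lambda=N\log(H/D_N)+O_p(1)$ uniformly on $\mathcal E_N$. Evaluating at a minimizer in (3.1) shows that $\Lambda(\hat s)\le O_p(1)$. Since $D_N\le1$, (2.1) gives $\mathrm{RSS}(\hat s)\le1+O_p(1/N)$.

Write $\mathcal E_N=[s^*,1]$. If $s^*>0$, then $H(s^*)=2$, and every $s<s^*$ has $\mathrm{RSS}(s)\ge\mathrm{RSS}(s^*)=2-o_p(1)$. Hence $\hat s\in\mathcal E_N$ with probability tending to one. On that event $\log(H/D_N)(\hat s)=O_p(1/N)$, so $P(\hat s\in\mathcal S_N)\to1$.

The expansion of $T$ follows from (A1) and
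$$\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}=\mathbf B(\hat s)^{-1}\mathbf S(\hat s)/N.\tag{A2}$$
For fixed $\mathbf u$, replacing $\mathbf X_1$ by $\mathbf X_1\mathbf O$ with $\mathbf O$ orthogonal leaves $\Lambda$ and $\hat s$ unchanged and replaces $\boldsymbol\zeta$ by $\mathbf O^T\boldsymbol\zeta$. Thus $\boldsymbol\zeta(\hat s)$ is spherically symmetric.

(d) By (2.3),
$$\mathbf u^T\mathbf W_s\mathbf W_{r}\mathbf u=\frac{sH(s)-rH(r)}{s-r},$$
which proves the assertion about distinct limits. For fixed $r<s$ and large $N$, we have $w_{s_N}\le w_r$ and $H(r)\ge D_N(r)$. Therefore
$$\|\mathbf W_{s_N}\mathbf u\|^2\le\frac{s_NH(s_N)-rD_N(r)}{s_N-r}\to\Gamma(s,r).$$
For fixed $r>s$, the same argument gives the reverse inequality. Now let $r\to s$ from each available side. When $s=0$, the upper bound follows instead from $\|\mathbf W_{s_N}\mathbf u\|^2\le H(s_N)\to1=\Gamma(0,0)$.

(e) Choose $s_N\in\mathcal S_N$. By (a) and (c), $\hat s\to s$ and $\boldsymbol\zeta(\hat s)-\boldsymbol\zeta(s_N)\to\mathbf 0$ in probability. By (d), $\boldsymbol\zeta(s_N)\to N(\mathbf 0,\mathbf I)$ in distribution. ∎

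### Proof of Lemma 4

Fix $0<s_0<\min_ks_k$ and use the norm
$$\|g\|_*=\sup_{[0,1]}|g|+\sup_{[s_0,1]}(|g'|+|g''|).$$
For a finite positive measure $\xi$ on $[0,\infty)$, write $H_\xi(s)=\int w_s\,d\xi$. Weak convergence of $\xi$ implies convergence of $H_\xi$ in this norm, because $H_\xi$ is monotone and $|\partial_s^lw_s|\le l!\,s_0^{-l}$ on $[s_0,1]$. In particular, $\|\alpha_N-\alpha\|_*\to0$. Since $(\log D_N)'=(\alpha_N-1)/s$, Lemma 1 also gives $\|\tilde D_N-D\|_*\to0$.

*Step 1: a limiting measure with the prescribed contacts.* Let $\nu_1$ be a nonzero restriction of $\nu$ to a bounded interval, and put $\Omega(z)=\prod_k(1+s_kz)^2$. Let $p$ be the monic orthogonal polynomial of degree $2m$ for $d\nu_1/\Omega$. Its roots $r_1,\dots,r_{2m}$ are nonnegative.

For $s>0$, both $\{\Omega(z)-\Omega(-1/s)\}w_s(z)$ and $\{p(z)-p(-1/s)\}w_s(z)$ are polynomials of degree $2m-1$. Using orthogonality twice, as in the classical remainder formula for multipoint Padé approximation, we obtain
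$$g(s):=\int pw_s\,d\nu_1=\frac{\Omega(-1/s)}{p(-1/s)}\int\frac{p^2w_s}{\Omega}d\nu_1=\frac{\prod_k(s-s_k)^2}{\prod_l(1+sr_l)}\int\frac{p^2w_s}{\Omega}d\nu_1 .$$
The last expression remains valid at $s=0$ by continuity.

Choose $\theta>0$ so small that $\nu_0=\nu+\theta p\nu_1\ge\nu/2$. Then $H_{\nu_0}-D=\theta g$ has a double zero at each $s_k$, and it is at least $2c_0\min_k(s-s_k)^2$ for some $c_0>0$.

Let $\Pi h=(h(s_k),h'(s_k))_{k\le m}\in\mathbb R^{2m}$. If $\Pi h=\mathbf 0$, Taylor's theorem on $[s_0,1]$ and the supremum bound on $[0,s_0]$ give $|h(s)|\le C\|h\|_*\min_k(s-s_k)^2$. Hence there is $\epsilon>0$ such that
$$\Pi h=\mathbf 0,\quad\|h-\theta g\|_*\le\epsilon\quad\Longrightarrow\quad h(s)\ge c_0\min_k(s-s_k)^2.\tag{A3}$$

*Step 2: exact contacts for finite $n$.* We have $\Pi H_\xi=\int\boldsymbol\psi\,d\xi$, where $\boldsymbol\psi=(w_{s_k},-zw_{s_k}^2)_{k\le m}$. These bounded rational functions are linearly independent, and $\nu$ has no atoms. So $\mathbf G=\int\boldsymbol\psi\boldsymbol\psi^Td\nu$ is invertible.

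Let $\mathbf e_l$ be the coordinate vectors of $\mathbb R^{2m}$. For small $\epsilon'>0$, the $4m$ measures
$$\xi=\nu_0\pm\epsilon'(\mathbf e_l^T\mathbf G^{-1}\boldsymbol\psi)\nu$$
are positive, satisfy $\|H_\xi-H_{\nu_0}\|_*<\epsilon/2$, and have $\Pi H_\xi=\Pi D\pm\epsilon'\mathbf e_l$.

Since $\mu$ has full support, each of these measures is a weak limit of measures $b\mu$ with $b$ nonnegative, bounded and continuous. For each such $b$, $b\mu_N\to b\mu$ weakly. We can therefore fix $b_1,\dots,b_{4m}$ so that, for large $n$, every $H_{b_l\mu_N}$ is within $\epsilon/2$ of $H_{\nu_0}$, and the convex hull of the points $\Pi H_{b_l\mu_N}$ contains a fixed neighborhood of $\Pi D$.

This neighborhood eventually contains $\Pi\tilde D_N$. Let $H_n^\circ$ be a convex combination of the $H_{b_l\mu_N}$ with $\Pi H_n^\circ=\Pi\tilde D_N$, and let $b_{ni}$ be the same combination of the $b_l(z_i)$. Applying (A3) to $h=H_n^\circ-\tilde D_N$ completes the proof. ∎

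### Two Consequences of Lemmas 3 and 4

Theorems 1 and 2 rest on the following bounds.

**Lemma 5.** *For every deterministic nondegenerate sequence, $\liminf P(|T|\le c)\ge\gamma_q(c)$. If, in addition, the oscillation over $\mathcal S_N$ of*
$$\bar\kappa(s)=\mathbf u^T\bar{\mathbf K}\mathbf W_s\mathbf u\,/\,\mathbf u^T\mathbf W_s\mathbf u$$
*tends to zero, then $\liminf P(|T|\le c)\ge2\Phi(c)-1$.*

*Proof.* The variable $Z^*$ is the norm of a centered Gaussian element of a separable Banach space. Its distribution function is therefore positive and log-concave on $(0,\infty)$ (Borell, 1974), and hence continuous there. It follows that $\gamma_q$ is positive and continuous on $(0,\infty)$.

Pass to a subsequence along which the lower limit is attained and $\mathcal S_N$ converges in Hausdorff distance to a compact set $\mathcal S$. Choose a $\delta$-net of distinct points $s_1,\dots,s_m$ in $\mathcal S$, and choose $s_{Nk}\in\mathcal S_N$ tending to $s_k$. Lemma 3(a) and the uniform continuity of $\alpha$ and $D$ give, for large $N$,
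$$\sup_{s\in\mathcal S_N}\|\boldsymbol\zeta(s)\|\le\max_k\|\boldsymbol\zeta(s_{Nk})\|+r(\delta)\Xi_N,\tag{A4}$$
where $r(\delta)\to0$ as $\delta\to0$.

The coordinates of $\mathbf S$ are independent centered Gaussian processes. By Lemma 3(d), along a further subsequence their covariance matrix at the points $s_{Nk}$ converges to $(\Gamma(s_k,s_l))_{k,l}$ minus a nonnegative diagonal matrix. Anderson's (1955) inequality states that decreasing the covariance of a centered normal vector cannot decrease the probability of a symmetric convex set. Hence the limit in distribution of $\max_k\|\boldsymbol\zeta(s_{Nk})\|$ is stochastically no larger than $Z^*$. Combining this with (A4) and Lemma 3(c), and letting $\delta\to0$, proves the first assertion.

For the second, take $s<s'$ and write $u_i=\boldsymbol\phi_i^T\mathbf u$, $w_i=w_s(z_i)$ and $w_i'=w_{s'}(z_i)$. Then
$$d_{il}:=w_i'w_l-w_iw_l'=(s'-s)(z_l-z_i)w_iw_lw_i'w_l',\qquad\kappa_i-\kappa_l=(z_l-z_i)\kappa_i\kappa_l .$$
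Since $w_i\le1$ and $w_i'\le\kappa_i/s'$, it follows that $d_{il}^2\le d_{il}(\kappa_i-\kappa_l)/s'$. Lagrange's identity now yields
$$\|\mathbf W_s\mathbf u\|^2\|\mathbf W_{s'}\mathbf u\|^2-(\mathbf u^T\mathbf W_s\mathbf W_{s'}\mathbf u)^2=\frac12\sum_{i,l}u_i^2u_l^2d_{il}^2\le\frac{H(s)H(s')}{s'}\{\bar\kappa(s')-\bar\kappa(s)\}.$$

Apply this to each pair of the points $s_{Nk}$. The larger point has a positive limit, so the right side tends to zero. All $2\times2$ principal minors of the limiting covariance matrix therefore vanish, and its rank is at most one. Each coordinate of $\boldsymbol\zeta(s_{Nk})$ has limiting variance at most one. So $Z^*$ can be replaced in the preceding argument by the norm of a single $N(\mathbf 0,\mathbf I_q)$ vector, whose product with $\Theta$ is standard normal. ∎

**Lemma 6.** *Let $H_n^\circ$ be as in Lemma 4, let $\mathbf u$ be a deterministic sequence, and put $r_n=\sup_s|\mathbf u^T\mathbf W_s\mathbf u-H_n^\circ(s)|$.*

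*a. If $r_n=o(1/n)$, then $\limsup P(\beta_{0j}\in I_B)\le P(|\Theta|\max_k\|\mathbf Z(s_k)\|\le c)$.*

*b. If $m=1$ and $r_n=o(1)$, then $\limsup P(\beta_{0j}\in I_F)\le2\Phi(c\sqrt{1-s_1})-1$.*

*Proof.* In both cases the scale factor required for (3.1) tends to one, so $H(s_k)\to D(s_k)$.

In case (a), each $s_k$ minimizes the first term of (3.2) up to $o(1)$. Since $\Lambda(\hat s)\le\Lambda(s_k)$,
$$\|\boldsymbol\zeta(\hat s)\|^2\ge\max_k\|\boldsymbol\zeta(s_k)\|^2-o_p(1).$$
By Lemma 3(d), $(\boldsymbol\zeta(s_k))_k$ converges in distribution to $(\mathbf Z(s_k))_k$. Lemma 3(c) gives the bound.

In case (b), Lemma 4 shows that $\mathcal S_N$ shrinks to $s_1$. By Lemma 3(e), $\hat s\to s_1$ and $T\to N(0,1)$. Since $\mathbf W_s^2\le\mathbf W_s$, we have $\hat{\boldsymbol\Sigma}_F\le(1-\hat s)\hat{\boldsymbol\Sigma}_B$, and the bound follows. ∎

The bound in (a) decreases to $\gamma_q(c)$ as the points $s_k$ exhaust a countable dense subset of $(0,1)$. The bound in (b) tends to zero as $s_1\to1$.

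### Proof of Theorem 1

By scale invariance, take $\sigma=1$. Every admissible $f$ satisfies
$$\mathbf f^T\bar{\mathbf K}\mathbf f\le L_n^2/(48\rho_+^3n^3).\tag{A5}$$

*The case $L_n=o(n^2)$.* Take any admissible sequence $f_n$. For $s>0$ we have $\mathbf W_s\le\bar{\mathbf K}/s$, so $\mathbf f^T\mathbf W_s\mathbf f=o(n)$. Also $\boldsymbol\varepsilon^T\mathbf W_s\boldsymbol\varepsilon/N\to\alpha(s)$ in probability. By the Cauchy–Schwarz inequality and monotonicity, $\mathbf u^T\mathbf W_s\mathbf u/N\to\alpha(s)$ in probability, uniformly on compact subsets of $(0,1]$.

The ratio $\alpha/D$ exceeds one on $(0,1]$ and tends to one at zero. Hence $\sup\mathcal S_N=o_p(1)$, and Lemma 3(e) gives $\hat s\to0$ and $T\to N(0,1)$. The inequalities $2\mathbf W_s-\mathbf W_0\le\mathbf W_s^2\le\mathbf W_s$ and Lemma 3(b) show that the ratio of the two standard errors tends to one. Both coverage probabilities therefore tend to $2\Phi(c)-1$.

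*The case $L_n=o(n^{5/2})$.* Taking $f=0$ shows that the upper limit of the infimum is at most $2\Phi(c)-1$. For the lower limit, take any admissible sequence $f_n$. We verify the additional condition of Lemma 5 by a perturbation argument in the spirit of Chatterjee (2019).

By (A5), $\|\bar{\mathbf K}\mathbf f\|=o(n)$. We can thus choose $\eta_N$ and $\delta=\delta_N$ with
$$N^{-1}\ll\eta_N\ll\delta\ll(N^{1/2}+\|\bar{\mathbf K}\mathbf f\|)^{-1}.$$
Define
$$\mathbf u^{(t)}=e^{t\bar{\mathbf K}/2}\mathbf u,\qquad\varphi(\mathbf u)=\min_s\log\frac{\mathbf u^T\mathbf W_s\mathbf u}{D_N(s)},\qquad\chi(\mathbf u)=\frac{\varphi(\mathbf u)-\varphi(\mathbf u^{(-\delta)})}{\delta}.$$
Since $0<\kappa_i\le1$, we have $0\le\chi\le1$. For $|t|\le1$, the inequality $e^{t\kappa_i}\le1+t\kappa_i+t^2$ gives
$$\varphi(\mathbf u^{(t)})\le\varphi(\mathbf u)+\eta_N+t\bar\kappa(s)+t^2,\qquad s\in\mathcal S_N.$$
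Using $t=\delta$ at $s$ and $t=-\delta$ at $s'$, we obtain
$$\sup_{s,s'\in\mathcal S_N}\{\bar\kappa(s')-\bar\kappa(s)\}\le\chi(\mathbf u)-\chi(\mathbf u^{(\delta)})+2\eta_N/\delta+2\delta.\tag{A6}$$

The Kullback–Leibler divergence of the law of $\mathbf u^{(\delta)}$ from that of $\mathbf u$ is
$$\frac12\sum_i(e^{\delta\kappa_i}-1-\delta\kappa_i)+\frac12\|(e^{\delta\bar{\mathbf K}/2}-\mathbf I)\mathbf f\|^2\le\delta^2(N+\|\bar{\mathbf K}\mathbf f\|^2)\to0 .$$
By Pinsker's inequality, $E\chi(\mathbf u)-E\chi(\mathbf u^{(\delta)})\to0$. The left side of (A6) is nonnegative and its mean tends to zero, so Lemma 5 applies.

*Large radii.* Let $f_n$ be the natural spline interpolating $k_n\mathbf u^\circ$, where $\mathbf u^\circ$ is given by (3.3) and $k_n=\min(c_1L_nn^{-3/2},n^2)$. The functions $H_n^\circ$ are uniformly bounded, and
$$J^2(f_n)=48\rho_+^3n^3k_n^2H_n^\circ(1).$$
Hence $J(f_n)\le L_n$ for a small enough constant $c_1>0$.

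The argument for Lemma 3(a) gives $\sup_s|\boldsymbol\varepsilon^T\mathbf W_s\mathbf u^\circ|=O_p(1)$. Therefore
$$\sup_s|k_n^{-2}\mathbf u^T\mathbf W_s\mathbf u-H_n^\circ(s)|=O_p(k_n^{-1}+nk_n^{-2}).$$
If $L_n/n^2\to\infty$, this is $o_p(1)$. Lemma 6(b), applied to $\mathbf u/k_n$ with $s_1$ arbitrarily close to one, completes part (a). If $L_n/n^{5/2}\to\infty$, it is $o_p(1/n)$. Lemma 6(a), with arbitrarily dense points $s_k$, and Lemma 5 complete part (b). ∎

### Proof of Theorem 2

(a) Lemma 5 gives the lower bound on coverage, and Lemma 6(a) with $\mathbf u=\mathbf u^\circ$ gives the upper bound. Under (3.1), Lemma 3 and (A1) give
$$\hat{\boldsymbol\Sigma}_B=N^{-2}\frac{D(\hat s)}{\alpha(\hat s)}\{\mathbf I+o_p(1)\}.$$
Since $D\le\alpha$, undoing the scaling and the change of variables proves (2.4).

(b) We may assume $\delta<1$. Extend the $\boldsymbol\phi_i$ to an orthonormal basis of $\mathbb R^n$, and set $b_{ni}=0$ for the two added vectors. Let $\bar b$ bound all the $b_{ni}$, and put $\delta'=\delta/2$.

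With probability $1-\delta'$, set $V_i=b_{ni}/\bar b$ for all $i$. Otherwise set
$$V_i=\{1-(1-\delta')b_{ni}/\bar b\}/\delta'\quad\text{for all }i.$$
Let $\boldsymbol\varepsilon=\sum_i\pm V_i^{1/2}\boldsymbol\phi_i$, with independent fair signs. Since $EV_i=1$ and $0\le V_i\le1/\delta'$, this vector has mean zero, covariance $\mathbf I$ and coordinatewise fourth moments at most $3/\delta'^2$.

With probability $1-\delta'$, it is a multiple of a vector of the form (3.3). Choose the points $s_k$ so that the bound in Lemma 6(a) is at most $\gamma_q(c)+\delta'$, or so that the bound in Lemma 6(b) is at most $\delta'$. This proves the two assertions. ∎

### Proof of Proposition 1

By assumption, $\min_s\mathbf u^T\mathbf W_s\mathbf u/D_N(s)\le\mathbf u^T\bar{\mathbf K}\mathbf u/D_N(1)=O_p(n)$. Lemma 3, (A1) and (A2) then give $\mathrm{RSS}(\hat s)=O_p(n)$ and $\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}=O_p(n^{-1/2})$. In particular, the entries of $\hat{\boldsymbol\beta}_1$ exceed $a\lambda_2$ in absolute value with probability tending to one.

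Put $\mathbf r=(1-\hat s)\mathbf W_{\hat s}(\mathbf Y-\mathbf X_1\hat{\boldsymbol\beta}_1)$. Then $\mathbf X_1^T\mathbf r=\mathbf 0$ and $\|\mathbf r\|^2\le\mathrm{RSS}(\hat s)$. Each remaining column of $\mathbf X$ is a linear combination of the columns of $\mathbf X_1$ plus a vector of i.i.d. centered normal variables independent of $(\mathbf X_1,\mathbf u)$. Hence $\|\mathbf X^T\mathbf r\|_\infty=O_p(n^{1/2})=o_p(n\lambda_2)$.

The quadratic part of $Q$ is convex, with gradient $-\mathbf X^T\mathbf r$ at $\hat{\boldsymbol\beta}=(\hat{\boldsymbol\beta}_1^T,\mathbf 0^T)^T$. So, with probability tending to one, all sufficiently small $\mathbf b$ satisfy
$$Q(\hat{\boldsymbol\beta}+\mathbf b)-Q(\hat{\boldsymbol\beta})\ge(n\lambda_2-\|\mathbf X^T\mathbf r\|_\infty)\sum_{l>q}|b_l|\ge0.\qquad∎$$

### Proof of Theorem 3

(a) Positivity was noted in the proof of Lemma 5. If $s^*$ is the smallest maximizer of $\|\mathbf Z\|$, then $\mathbf Z(s^*)$ is spherically symmetric. Thus $|\Theta|Z^*$ is distributed as $|Z_1(s^*)|\le\max_s|Z_1(s)|$, which gives $\gamma_q\ge\gamma_1$.

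The squared correlation of $Z_1(0)$ and $Z_1(1)$ is $D(1)/\alpha(1)<1$. So the event $|\Theta|\|\mathbf Z(0)\|\le c<|\Theta|\|\mathbf Z(1)\|$ has positive probability, and $\gamma_q(c)<2\Phi(c)-1$.

(b) Let $\rho\equiv1$, $\lambda=(1-s)/(48s)$ and $\vartheta=2-2\cos\omega$. From (2.2) and $E\log\vartheta=0$,
$$\Psi(s)=\frac1{48F(\lambda)},\qquad F(\lambda)=\exp E\log(1-\vartheta/6+\lambda\vartheta^2).$$

For $x\ge x_0=1+3^{-1/2}$, put $P_\pm=(x^2\pm2x+2/3)/8$. The product $\lambda=P_+P_-$ increases from $0$ to $\infty$, and direct expansion gives
$$1-\vartheta/6+\lambda\vartheta^2=|P_++(1-P_+-P_-)e^{i\omega}+P_-e^{2i\omega}|^2 .$$
The polynomial on the right has no zero in the unit disc when $x=x_0$. It never vanishes on the unit circle, since the left side is at least $1/3$. By continuity it has no zero in the disc for any $x\ge x_0$, and Jensen's formula gives $F=P_+^2$. Thus
$$64F=\{(x+1)^2-\tfrac13\}^2,\qquad64\lambda=(x^2-\tfrac43)^2-\tfrac43.\tag{A7}$$

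The squared correlation of $Z_1(0)$ and $Z_1(1)$ is $D(1)^2/\Psi'(1)=1/F'(0)$, which equals $1/(2+4\sqrt3)$ by (A7). The indicator of $[-c,c]$ is even, so its Hermite expansion has no linear term. With $p_0=2\Phi(1.96)-1$, Mehler's formula therefore gives
$$\gamma_1(1.96)\le p_0^2+\frac{p_0(1-p_0)}{2+4\sqrt3}<0.91 .$$

For the lower bound we use the upcrossing inequality (Davies, 1977): a continuously differentiable centered Gaussian process with unit variance satisfies
$$P(\max|Z_1|>c)\le2\{1-\Phi(c)\}+\frac\ell\pi e^{-c^2/2},\qquad\ell=\int\{\operatorname{var}Z_1'\}^{1/2}.$$
Our process is smooth on $(0,1]$ and continuous at zero, so the inequality applies by passage to the limit. The length $\ell$ does not depend on the parametrization.

Let $\mathscr Sh=h'''/h'-\frac32(h''/h')^2$ denote the Schwarzian derivative. A Taylor expansion gives
$$\operatorname{var}Z_1'(s)=\partial_s\partial_{s'}\log\Gamma(s,s')\big|_{s'=s}=\tfrac16\mathscr S\Psi(s).$$
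The maps $s\mapsto\lambda$ and $\Psi\mapsto F$ are fractional linear. The chain rule for $\mathscr S$ thus gives $\operatorname{var}(dZ_1/dx)=(\mathscr SF-\mathscr S\lambda)/6$, with derivatives taken in $x$. Using (A7) and
$$\mathscr S\{(x^2-b)^2\}=-\frac32\Big\{\frac1{x^2}+\frac{4x^2}{(x^2-b)^2}\Big\},$$
we find
$$4\operatorname{var}\frac{dZ_1}{dx}=\frac1{x^2}+\frac{4x^2}{(x^2-4/3)^2}-\frac1{(x+1)^2}-\frac{4(x+1)^2}{\{(x+1)^2-1/3\}^2}.$$

The last fraction is at least $4/(x+1)^2$. Put $r=x^{-1/2}$, which ranges over $(0,r_0]$ with $r_0=x_0^{-1/2}<0.7963$. Expanding the second fraction in powers of $r$ gives
$$\operatorname{var}\frac{dZ_1}{dr}\le\frac{5(2+r^2)}{(1+r^2)^2}+4\sum_{k\ge1}(k+1)(4/3)^kr^{4k-2}.$$
Over $(0,r_0]$, the first term integrates to
$$\tfrac{15}2\arctan r_0+\frac{5r_0}{2(1+r_0^2)}<6.27.$$
With $y=4r_0^4/3=4-2\sqrt3$, the second integrates to
$$\frac4{r_0}\sum_{k\ge1}\frac{k+1}{4k-1}y^k\le\frac4{r_0}\Big\{\frac{2y}3+\frac{3y^2}7+\frac{4y^3}{11(1-y)}\Big\}<3.02.$$
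By the Cauchy–Schwarz inequality, $\ell^2<0.7963\times9.29<2.72^2$. This proves (4.1), whose right side exceeds $0.82$ at $c=1.96$ and $0.95$ at $c=2.51$.

(c) Choose continuous densities $\rho_k$ that equal their maximum $k$ on an interval of length $1/(2k)$, and that equal a positive constant at most one outside an enclosing interval of length $1/(2k)+k^{-2}$. Then $\rho_k(U)/k$ converges in distribution to a fair coin on $\{0,1\}$.

By (2.2), for each $s>0$, $\alpha(s)$ converges to half of its value for the equally spaced design. Hence there is $s_0>0$ such that, for each fixed $\epsilon\in(0,s_0)$ and all large $k$,
$$\tfrac14\le\alpha(s)=s\Psi'(s)/\Psi(s)\le\tfrac34,\qquad\epsilon\le s\le s_0 .$$
If $s$ and $s'=Ls$ lie in this interval and $L>1$, then $\Psi(s')\le L^{3/4}\Psi(s)$. It follows that
$$\operatorname{corr}^2\{Z_1(s),Z_1(s')\}\le\frac{16ss'}{(s'-s)^2}\,\frac{\Psi(s')}{\Psi(s)}\le\frac{16L^{7/4}}{(L-1)^2}.$$

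Fix $m$ and consider the points $s_0L^{-l}$ for $1\le l\le m$. Taking first $L$ and then $k$ large makes the values of $\mathbf Z$ at these points arbitrarily close in distribution to independent standard normal vectors $\mathbf N_1,\dots,\mathbf N_m$. Thus
$$\inf_\rho\gamma_q(c)\le P\Big(|\Theta|\max_{l\le m}\|\mathbf N_l\|\le c\Big),$$
and the right side tends to zero as $m\to\infty$. ∎
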